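\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Tropical Optimisation Problem with Periodic Time-Dependent Lags and a Denjoy Theorem for Max-Plus Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}

\begin{document}

\maketitle

\begin{abstract}
We solve Krivulin's constrained tropical optimisation problem over a non-commutative idempotent semifield, formed by the increasing homeomorphisms of the line that commute with the unit shift. The problem describes project scheduling with lags that vary periodically in time, and its objective is measured by maximal displacement. The infimum is a spectral radius built from rotation numbers, which need not be attained on any closed walk. The main step is an extension of Denjoy's theorem from one circle map to matrices. It shows that, if the logarithms of the derivatives of the entries have bounded variation and the infimum is irrational, then minimisers exist and are all given by an infinite Kleene star. For a rational infimum, we obtain a trace criterion for attainment and a finite formula. We also prove that a primitive matrix of the same smoothness with irrational spectral radius has an eigenvector, and that its dynamics on the attractor is conjugate to that of a constant max-plus matrix of no greater order.
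\end{abstract}

\section{Introduction}

Tropical algebra makes scheduling problems linear by taking maximum as addition and the accumulation of time lags as multiplication. Its spectral theory gives the cycle time of a system, the regimes that realise this time, and the long-run behaviour of all other regimes \cite{CG,BCOQ}. On this basis, Krivulin \cite{K1} found all vectors that minimise $\bm{x}^{-}\bm{A}\bm{x}$ under the constraint $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}$. He worked over an arbitrary idempotent semifield that is commutative, linearly ordered and radicable.

These assumptions are suited to lags that are constant. If a travel or processing time depends on the time of day, then a lag is a map of the time axis, and lags accumulate by composition. Such maps still form an idempotent semifield, but it is neither commutative nor linearly ordered. The problem then changes in kind. With a single activity, it already contains the question of whether a circle homeomorphism is conjugate to a rotation, which is the subject of Denjoy's theorem \cite{Denjoy}.

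In this paper, we treat any number of activities whose lags have a common period and strictly preserve the order of events. We find the infimum in Krivulin's problem for arbitrary, possibly reducible, matrices. When it is rational, a trace condition decides whether it is attained. When it is irrational and the entries satisfy Denjoy's bounded variation condition, it is always attained. In both cases, we describe all minimisers (Theorem~\ref{T-main}). The variation condition holds for piecewise linear homeomorphisms and for $C^{2}$ diffeomorphisms.

The central result is Theorem~\ref{T-Denjoy}. Under the variation condition, it states that a monotone solution of a tropical linear equation with an irrational shift has no jumps and no flat pieces. For primitive matrices that satisfy this condition and have irrational spectral radius, it also yields a spectral theory. An eigenvector exists, and the eigenvalue is unique up to conjugacy (Corollary~\ref{C-eigen}). Moreover, a periodic change of variables reduces the long-run dynamics to a system with constant lags, much as in Floquet theory (Theorem~\ref{T-Floquet}).

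Denjoy's argument compares nearby orbits of one map. It does not apply directly to a matrix, because nearby optimal trajectories may follow different walks, and the walk may change at infinitely many phases. We therefore follow a maximal family of disjoint optimal walks. Menger's theorem forces the families at nearby phases through common cuts. Between two cuts, the product of the derivatives over the family can only increase when the walks change, and this gives the required control of distortion.

Section~2 reviews earlier work, and Section~3 introduces the semifield. Section~4 proves the matrix Denjoy theorem and solves a linear inequality. The optimisation problem is solved in Section~5, and the reduction to constant lags is given in Section~6.

\section{Tropical problems with constant and variable lags}

\subsection{Constant lags}

Over $\mathbb{R}_{\max,+}$, an irreducible matrix has a single eigenvalue, equal to its maximum cycle mean, and its normalised powers are eventually periodic \cite{CG,BCOQ}. For infinite matrices, such results require additional tightness assumptions \cite{AGW}. For the problem
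\begin{equation*}
\begin{aligned}
&\text{minimise}&&\bm{x}^{-}\bm{A}\bm{x},\\
&\text{subject to}&&\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}
\end{aligned}
\end{equation*}
with $n$ unknowns, the minimum $\theta$ is expressed in \cite{K1} through the traces of products of at most $n$ factors $\bm{A}$ and $\bm{C}$. The minimisers are the vectors $(\theta^{-1}\bm{A}\oplus\bm{C})^{\ast}\bm{u}$ with $\bm{u}\geq\bm{g}$. Later extensions, such as \cite{K2,KG}, enlarge the objective and the constraints but keep the scalars commutative. From \cite{K1}, we take the problem and the idea of reducing it to an inequality with a parameter.

\subsection{Variable lags}

Lags that are periodic in the number of the event are studied in \cite{LBH}, and lags that are periodic in discrete time in \cite{TCHR}. Both models have finitely many phases and reduce to larger systems with constant coefficients.

Matrices of increasing functions under maximum and composition also occur in nonlinear small-gain theory \cite{DRW,Ruffer}. There, solutions of inequalities are constructed when all cycles lie below the identity, so that a finite star suffices. Lemma~\ref{L-Carre} below is of this kind. The critical irrational case, in which the star is infinite, lies outside these results.

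\subsection{Circle maps}

Denjoy's theorem \cite{Denjoy,Herman} states that a circle homeomorphism with irrational rotation number is conjugate to a rotation if it is absolutely continuous and the logarithm of its derivative has bounded variation. The conclusion can fail for $C^{1}$ diffeomorphisms.

It also fails in two settings close to ours. Affine interval exchanges can have wandering intervals \cite{CamGut}. Monotone recurrences have ordered orbits described by monotone hull functions \cite{AL,Angenent}, but these functions can be discontinuous even for analytic data. We borrow the use of closest returns from Denjoy's proof, and ordered orbits and hull functions from \cite{AL,Angenent}. To our knowledge, no Denjoy theorem has previously been available for tropical matrices.

\section{Preliminary definitions and results}

\subsection{Idempotent semifield}

Let $\mathbb{H}_{+}$ be the group of increasing homeomorphisms $f$ of $\mathbb{R}$ such that $f(t+1)=f(t)+1$. We adjoin the constant function $\mathbb{0}=-\infty$, put $f(-\infty)=-\infty$, and denote the resulting set by $\mathbb{H}$. With
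$$
(f\oplus g)(t)=\max(f(t),g(t)),\qquad (fg)(t)=f(g(t)),\qquad \mathbb{1}(t)=t,
$$
it is a non-commutative idempotent semifield, ordered pointwise. The translations $\tau_{c}(t)=t+c$, together with $\mathbb{0}$, form a copy of $\mathbb{R}_{\max,+}$. Integer translations commute with all elements.

The maximal displacement and the rotation number of $f$ are
$$
\|f\|=\max_{t}(f(t)-t),\qquad \rho(f)=\lim_{k\to\infty}f^{k}(0)/k.
$$
Both may be negative, and both equal $-\infty$ for $f=\mathbb{0}$. Clearly, $\|fg\|\leq\|f\|+\|g\|$, and $\|f\|\leq c$ if and only if $f\leq\tau_{c}$. The rotation number is monotone, continuous and invariant under conjugation, and $\rho(f^{k})=k\rho(f)$ (see \cite{Herman}). For $f\in\mathbb{H}_{+}$, it lies in the range of $f(t)-t$, which has length less than one. Hence
\begin{equation}\label{E-rot}
\rho(f)\leq\|f\|,\qquad |f(t)-t-\rho(f)|<1.
\end{equation}

We call $f\in\mathbb{H}_{+}$ a \emph{Denjoy function} if it is absolutely continuous and $f'=\exp\varphi_{f}$ almost everywhere, where $\varphi_{f}$ has period one and bounded variation on $[0,1]$. These functions are closed under composition, since we can take $\varphi_{fg}=\varphi_{f}\circ g+\varphi_{g}$. For a compact interval $I$ of length $|I|>0$ and any $s\in I$, we have
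\begin{equation}\label{E-var}
\left|\log\frac{|f(I)|}{|I|}-\varphi_{f}(s)\right|\leq\var(\varphi_{f},I),
\end{equation}
where the right side is the variation of $\varphi_{f}$ on $I$.

\subsection{Matrix algebra}

Matrices over $\mathbb{H}$ are added and multiplied by the usual rules, with the order of the factors preserved. A vector $\bm{x}$ is \emph{regular} if $\bm{x}\in\mathbb{H}_{+}^{n}$. In this case, $\bm{x}^{-}$ is the row vector with entries $x_{i}^{-1}$, and
\begin{equation}\label{E-conj}
\bm{x}^{-}\bm{A}\bm{x}=\bigoplus_{i,j}x_{i}^{-1}a_{ij}x_{j}\leq f
\quad\Longleftrightarrow\quad
\bm{A}\bm{x}\leq\bm{x}f.
\end{equation}

The graph of a matrix $\bm{B}$ of order $n$ has an arc from $j$ to $i$ if $b_{ij}\neq\mathbb{0}$. A walk $i_{0},\ldots,i_{k}$ has weight $b_{i_{k}i_{k-1}}\cdots b_{i_{1}i_{0}}$, and $\{\bm{B}^{k}\}_{ij}$ is the maximum of the weights of the walks of length $k$ from $j$ to $i$. As in \cite{K1}, we write
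$$
\tr\bm{B}=\bigoplus_{i=1}^{n}b_{ii},\qquad
\Tr(\bm{B})=\bigoplus_{k=1}^{n}\tr\bm{B}^{k},\qquad
\bm{B}^{\ast}=\bigoplus_{k=0}^{n-1}\bm{B}^{k}.
$$

A \emph{Denjoy matrix} is a matrix in which each nonzero entry is the maximum of finitely many Denjoy functions. Sums and products of Denjoy matrices are Denjoy matrices.

The following fact, which goes back to Carr\'e \cite{Carre}, does not depend on commutativity.

\begin{lemma}\label{L-Carre}
The inequality $\bm{C}\bm{x}\leq\bm{x}$ has a regular solution if and only if $\Tr(\bm{C})\leq\mathbb{1}$. In this case, $\bm{C}^{k}\leq\bm{C}^{\ast}$ for all $k\geq0$.
\end{lemma}
\begin{proof}
A regular solution satisfies $\{\bm{C}^{k}\}_{ii}x_{i}\leq x_{i}$, which gives $\Tr(\bm{C})\leq\mathbb{1}$. Under this condition, deleting a closed subwalk of length at most $n$ does not decrease the weight of a walk. Hence $\bm{C}^{k}\leq\bm{C}^{\ast}$, and $\bm{C}^{\ast}\bm{u}$ is a regular solution for every regular $\bm{u}$.
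\end{proof}

\subsection{Spectral radius}

We put $\|\bm{B}\|=\max_{i,j}\|b_{ij}\|$ and define the spectral radius by
$$
\lambda(\bm{B})=\sup_{k\geq1}\ \max_{1\leq i\leq n}\ \frac{1}{k}\,\rho(\{\bm{B}^{k}\}_{ii}).
$$
It is a real number if the graph of $\bm{B}$ has a cycle, and is $-\infty$ otherwise. In every fraction $p/q$ below, $p$ and $q$ are integers and $q\geq1$.

\begin{lemma}\label{L-radius}
Let $\lambda=\lambda(\bm{B})>-\infty$.
\begin{enumerate}
\item There is a constant $K$ such that $k\lambda\leq\|\bm{B}^{k}\|\leq k\lambda+K$ for all $k\geq0$.
\item If $\bm{B}\bm{x}\leq\bm{x}\tau_{\nu}$ for a regular $\bm{x}$, then $\nu\geq\lambda$.
\item We have $\lambda<p/q$ if and only if $\|\Tr(\tau_{-p}\bm{B}^{q})\|<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The lower bound in the first statement follows from
$$
k\rho(\{\bm{B}^{l}\}_{ii})\leq\|\bm{B}^{lk}\|\leq l\|\bm{B}^{k}\|.
$$
For the upper bound, follow a walk to its last visit to the initial node, take one more arc, and repeat. This splits the walk into at most $n$ closed walks and at most $n-1$ arcs. By \eqref{E-rot}, the weight of a closed walk of length $l$ has maximal displacement at most $l\lambda+1$. Thus we can take $K=n+(n-1)(\|\bm{B}\|-\lambda)$.

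The second statement follows from $x_{i}^{-1}\{\bm{B}^{k}\}_{ii}x_{i}\leq\tau_{k\nu}$.

Finally, let $\bm{M}=\tau_{-p}\bm{B}^{q}$. By the first statement, $\lambda(\bm{M})=q\lambda-p$. If $\|\Tr(\bm{M})\|\geq0$, then a diagonal entry $f$ of a power of $\bm{M}$ satisfies $f(t)\geq t$ at some point, and so $\lambda(\bm{M})\geq0$. If $\|\Tr(\bm{M})\|<0$, then $\Tr(\tau_{\varepsilon}\bm{M})\leq\mathbb{1}$ for some $\varepsilon>0$ by continuity. Lemma~\ref{L-Carre} gives a regular $\bm{x}$ with $\bm{M}\bm{x}\leq\tau_{-\varepsilon}\bm{x}$. By uniform continuity, $\tau_{-\varepsilon}\bm{x}\leq\bm{x}\tau_{-\varepsilon'}$ for some $\varepsilon'>0$, and hence $\lambda(\bm{M})<0$.
\end{proof}

\section{Solution to a linear inequality}

Given a matrix $\bm{B}$, a vector $\bm{b}\in\mathbb{H}^{n}$ and a real number $\nu$, we look for the regular solutions of
\begin{equation}\label{I-lin}
\bm{B}\bm{x}\tau_{-\nu}\oplus\bm{b}\leq\bm{x}.
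\end{equation}
The factor $\tau_{-\nu}$ cannot in general be absorbed into the matrix. The natural candidates for solutions are the pointwise suprema
\begin{equation}\label{E-star}
S_{\nu}\bm{u}=\bigoplus_{k=0}^{\infty}\bm{B}^{k}\bm{u}\tau_{-k\nu}.
\end{equation}
An infinite supremum of homeomorphisms can have both flat pieces and jumps. The main task is to exclude them.

\subsection{A Denjoy theorem for matrices}

A \emph{monotone vector} is a map $\bm{x}\colon\mathbb{R}\to\mathbb{R}^{n}$ whose components are nondecreasing and satisfy $x_{i}(t+1)=x_{i}(t)+1$. It is regular exactly when its components are continuous and strictly increasing.

\begin{theorem}\label{T-Denjoy}
Let $\bm{B}$ be a Denjoy matrix, $\bm{v}\in\mathbb{H}^{n}$, and $\nu$ be irrational. Then every monotone vector $\bm{x}$ such that
\begin{equation}\label{E-Bellman}
\bm{x}=\bm{B}\bm{x}\tau_{-\nu}\oplus\bm{v}
\end{equation}
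is regular.
\end{theorem}
\begin{proof}
In scalar form, the equation reads
$$
x_{i}(t)=\max\Bigl(v_{i}(t),\ \max_{j}b_{ij}(x_{j}(t-\nu))\Bigr).
$$
The right limits of $\bm{x}$ satisfy the same equation, and they coincide with $\bm{x}$ if they are continuous. We may therefore assume that $\bm{x}$ is right-continuous.

\medskip
\emph{Step 1: there are no flat pieces.} Suppose that $x_{i_{0}}$ is constant on $[t,t+\varepsilon]$, where $\varepsilon>0$. A term that attains the maximum at $t$ is then constant on this interval, and so it is not $v_{i_{0}}$. By repeating the argument, we find indices $i_{k}$ such that $x_{i_{k}}$ has a constant value $s_{k}$ on $[t-k\nu,t-k\nu+\varepsilon]$, and $s_{k}=b_{i_{k}i_{k+1}}(s_{k+1})$.

Let $l_{k}=\inf\{s:x_{i_{k}}(s)\geq s_{k}\}$. If $x_{i_{k+1}}(s)\geq s_{k+1}$, then $x_{i_{k}}(s+\nu)\geq s_{k}$, and hence $l_{k}\leq l_{k+1}+\nu$. The sequence $l_{k}+k\nu$ is thus nondecreasing. It is bounded by $t$, so it converges.

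Each $l_{k}$ is the left end of a maximal flat piece of length at least $\varepsilon$, and there are finitely many such pieces modulo one. Therefore $k\nu$ has finitely many limit points modulo one, which is impossible. All components of $\bm{x}$ are thus strictly increasing.

For the rest of the proof, suppose that some $x_{i_{0}}$ has a jump at a point $t_{\ast}$. A term that attains the maximum at $t_{\ast}$ also has a jump there, and so it is not $v_{i_{0}}$. Hence there are indices $i_{k}$, $k\geq0$, such that $x_{i_{k}}$ has a jump at $t_{\ast}-k\nu$ and
\begin{equation}\label{E-jumps}
x_{i_{k}}(t_{\ast}-k\nu)=b_{i_{k}i_{k+1}}\bigl(x_{i_{k+1}}(t_{\ast}-(k+1)\nu)\bigr).
\end{equation}

\medskip
\emph{Step 2: disjoint paths and cuts.} Let $E_{ij}$ be the closure of the set of those $t$ for which $b_{ij}(x_{j}(t))=x_{i}(t+\nu)$. For each real $t$, we define a directed graph $G_{t}$. Its vertices are the pairs $(i,k)$ with $1\leq i\leq n$ and $k\in\mathbb{Z}$, where $k$ is called the level. There is an arc from $(j,k)$ to $(i,k+1)$ if $t+k\nu\in E_{ij}$.

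We have $G_{t+1}=G_{t}$, and $G_{t+\nu}$ is $G_{t}$ with all levels lowered by one. Since the sets $E_{ij}$ are closed, on any finite range of levels, $G_{s}$ is a subgraph of $G_{t}$ for all $s$ near $t$.

Let $r_{l}$ be the largest number of vertex-disjoint paths from level $0$ to level $l$ in any of the graphs $G_{t}$. This sequence is nonincreasing, and $1\leq r_{l}\leq n$ by \eqref{E-jumps}. We fix $L\geq1$ such that $r_{l}$ has a constant value $r$ for $l\geq L$.

Consider the set of those $t$ for which $G_{t}$ has $r$ disjoint paths from level $-l$ to level $l$. It is nonempty, closed and periodic, and it decreases with $l$. By compactness, the intersection of these sets is nonempty. The intersection is also closed and invariant under the shifts by $1$ and $\nu$, so it is the whole line. Thus \emph{every} $G_{t}$ has $r$ disjoint paths across every finite range of levels.

A \emph{cut for $t$} is a set of $r$ vertices on the levels $0,\ldots,L$ that meets every path of $G_{t}$ from level $0$ to level $L$. By Menger's theorem, the largest number of disjoint paths between two sets of vertices equals the least number of vertices that meet all such paths. Hence a cut exists for each $t$. It remains a cut for all nearby points. By compactness, there is $\eta>0$ such that, for every $t$, some set $Z(t)$ is a cut for all $s$ with $|s-t|\leq\eta$.

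For a vertex $z=(i,k)$, we write $x_{z}(t)=x_{i}(t+k\nu)$. Let $t_{0}=t_{\ast}-L\nu$. The equalities \eqref{E-jumps} give a path of $G_{t_{0}}$ from level $0$ to level $L$, and this path meets $Z(t_{0})$. Therefore, there is a vertex $z_{\ast}\in Z(t_{0})$ such that $x_{z_{\ast}}$ has a jump at $t_{0}$.

\medskip
\emph{Step 3: links between cuts.} Represent each nonzero entry of $\bm{B}$ as a finite maximum of Denjoy functions. Let $\mathcal{F}$ be the finite set of compositions of at most $2L+1$ of these functions, and put $\omega=(L+1)\nu$.

Let $Z$ and $Z'$ be sets of $r$ vertices on the levels $0,\ldots,L$. A \emph{link} $\Lambda$ from $Z$ to $Z'$ consists of a bijection $\pi\colon Z\to Z'$ and functions $f_{z}\in\mathcal{F}$ such that
$$
f_{z}(x_{z}(s))\leq x_{\pi z}(s+\omega),\qquad z\in Z,\quad s\in\mathbb{R}.
$$
The link is \emph{tight at $t$} if all these inequalities are equalities at $s=t$.

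Call $t$ \emph{generic} if $\bm{x}$ is continuous at all points of $t+\nu\mathbb{Z}$. All but countably many points are generic. For generic $t$, each arc of $G_{t}$ corresponds to an equality $b_{ij}(x_{j}(t+k\nu))=x_{i}(t+(k+1)\nu)$.

If $t$ is generic, $Z$ is a cut for $t$, and $Z'$ is a cut for $t+\omega$, then some link from $Z$ to $Z'$ is tight at $t$. Indeed, take $r$ disjoint paths of $G_{t}$ from level $0$ to level $2L+1$. Each contains exactly one vertex of $Z$, and exactly one vertex of the copy of $Z'$ raised by $L+1$ levels. This defines $\pi$. On each arc between these two vertices, choose one of the Denjoy functions that attains the equality. Their composition is $f_{z}$.

\medskip
\emph{Step 4: a monotone potential.} We define a nondecreasing function $V$ by $V(0)=0$ and
$$
V(\beta)-V(\alpha)=\sum_{z}\sum_{f\in\mathcal{F}}\var\bigl(\varphi_{f},[x_{z}(\alpha),x_{z}(\beta)]\bigr),\qquad\alpha<\beta,
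$$
where $z$ runs over all vertices on the levels $0,\ldots,L$. The increments of $V$ are periodic. For a link $\Lambda$ from $Z$ to $Z'$, let
$$
\Psi(\Lambda,t)=\sum_{z\in Z}\varphi_{f_{z}}(x_{z}(t))+3V(t).
$$

Suppose that $\alpha<\beta$, and that two links $\Lambda^{-}=(\pi^{-},f_{z}^{-})$ and $\Lambda^{+}=(\pi^{+},f_{z}^{+})$ from $Z$ to $Z'$ are tight at $\alpha$ and $\beta$, respectively. Consider the intervals
$$
I_{z}=[x_{z}(\alpha),x_{z}(\beta)],\qquad J_{z}=[x_{z}(\alpha+\omega),x_{z}(\beta+\omega)],
$$
which have positive lengths by Step 1. Tightness gives $f_{z}^{-}(I_{z})\subset J_{\pi^{-}z}$ and $f_{z}^{+}(I_{z})\supset J_{\pi^{+}z}$. Hence every term is nonnegative in the sum
$$
\Delta=\sum_{z\in Z}\log\frac{|f_{z}^{+}(I_{z})|}{|J_{\pi^{+}z}|}+\sum_{z\in Z}\log\frac{|J_{\pi^{-}z}|}{|f_{z}^{-}(I_{z})|}.
$$
Since both $\pi^{+}$ and $\pi^{-}$ are bijections onto $Z'$, the lengths of the intervals $J_{z}$ cancel. Applying \eqref{E-var} to the remaining terms, we obtain
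$$
\Delta+V(\beta)-V(\alpha)\leq\Psi(\Lambda^{+},\beta)-\Psi(\Lambda^{-},\alpha).
$$

We call the right side the \emph{error} of the interval $[\alpha,\beta]$ with its two links. The error is nonnegative. Let $(\pi,f_{z})$ be either link, and let $t$ be the end at which it was assumed tight. Each term of $\Delta$ lies between $0$ and $\Delta$, so \eqref{E-var} gives
\begin{equation}\label{E-step}
\left|\log\frac{|J_{\pi z}|}{|I_{z}|}-\varphi_{f_{z}}(x_{z}(t))\right|\leq\Psi(\Lambda^{+},\beta)-\Psi(\Lambda^{-},\alpha),\qquad z\in Z.
\end{equation}

We claim that there is a constant $K_{0}$ that bounds the total error of every finite family of such intervals, provided that they have lengths less than one and are pairwise disjoint modulo one. To see this, translate the intervals by integers into $[0,2]$, which does not change their errors. Consider those with a given pair $(Z,Z')$, and list their ends in increasing order.

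The corresponding values of $\Psi$ are nondecreasing, because the error is also nonnegative for the gap between two consecutive intervals. The total error for this pair is therefore at most the difference between the last and the first value. There are finitely many pairs and links, and $\Psi$ is bounded for $t\in[0,2]$. This proves the claim.

\medskip
\emph{Step 5: closest returns.} Since $\omega$ is irrational, it has infinitely many continued fraction convergents $p/q$ with $\delta=q\omega-p>0$, and $\delta\to0$ along them. By the best approximation property of convergents, the points $0,\omega,\ldots,q\omega$ are at mutual distances at least $\delta$ modulo one. We take $q$ so large that $(n+1)\delta<\min(\eta,1/2)$.

Choose a generic $\beta\in(t_{0},t_{0}+\delta)$, and put $\beta_{k}=\beta-(q-k)\omega$ for $k=0,\ldots,q$. Then $\beta_{q}=\beta$ and $\beta_{0}=\beta-\delta-p$. Let
$$
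Z_{0}=Z_{q}=Z(t_{0}),\qquad Z_{k}=Z(\beta_{k}),\quad 0<k<q.
$$
Each $Z_{k}$ is a cut for all points within distance $n\delta$ of $\beta_{k}$. For each $k<q$, fix a link from $Z_{k}$ to $Z_{k+1}$ that is tight at $\beta_{k}$.

Starting from $z=z_{0}\in Z_{0}$, these links determine vertices $z_{k}\in Z_{k}$ and functions $f_{k}\in\mathcal{F}$. The map $z\mapsto z_{q}$ is a permutation $\sigma$ of $Z(t_{0})$. We put
$$
c_{z}=\exp\sum_{k=0}^{q-1}\varphi_{f_{k}}(x_{z_{k}}(\beta_{k})).
$$

Let $s$ be generic with $0<|s-\beta|<n\delta$, and let $s_{k}=s-(q-k)\omega$. By Step 3, there is also a link from $Z_{k}$ to $Z_{k+1}$ that is tight at $s_{k}$. Thus \eqref{E-step} applies to the interval with ends $s_{k}$ and $\beta_{k}$.

Modulo one, each of these $q$ intervals meets at most $2n$ others. They can therefore be divided into $2n+1$ families of disjoint intervals, and their total error is at most $(2n+1)K_{0}$. Summing \eqref{E-step} along $z_{0},\ldots,z_{q}$ yields
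\begin{equation}\label{E-dist}
\frac{c_{z}}{K_{1}}\leq\frac{x_{\sigma z}(s)-x_{\sigma z}(\beta)}{x_{z}(s-\delta)-x_{z}(\beta-\delta)}\leq K_{1}c_{z},
\end{equation}
where $K_{1}=\exp((2n+1)K_{0})$ does not depend on $q$. By passing to limits, \eqref{E-dist} holds for all $s$ with $0<|s-\beta|<n\delta$, and also for the left limits at these points.

We now measure the relative size of a jump by the ratio
$$
\kappa_{z}(t)=\frac{x_{z}(t+n\delta)-x_{z}(t)}{x_{z}(t+n\delta)-x_{z}(t-)},
$$
where $x_{z}(t-)$ is the left limit. If $t<\beta<t+n\delta$, we can split both increments at $\beta$ and apply \eqref{E-dist} to each part. The result is
$$
\kappa_{z}(t-\delta)\leq K_{1}^{2}\,\kappa_{\sigma z}(t).
$$
This applies to $t=t_{0}-j\delta$ for $j=0,\ldots,n-1$. Let $m\leq n$ be the length of the cycle of $\sigma$ through $z_{\ast}$. After $m$ applications, we obtain
$$
\kappa_{z_{\ast}}(t_{0}-m\delta)\leq K_{1}^{2n}\,\kappa_{z_{\ast}}(t_{0}).
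$$

Let $q\to\infty$. The right side tends to zero, because $x_{z_{\ast}}$ is right-continuous and has a jump at $t_{0}$. On the left, $1\leq m\leq n$, so the numerator and the denominator both tend to the size of this jump. The left side thus tends to one. This contradiction shows that $\bm{x}$ is continuous.
\end{proof}

\subsection{The general solution}

We can now solve inequality \eqref{I-lin}.

\begin{theorem}\label{T-ineq}
Let $\lambda=\lambda(\bm{B})>-\infty$, and suppose that one of the following conditions holds:
\begin{enumerate}
\item $\nu>\lambda$;
\item $\nu=\lambda$ is irrational, and $\bm{B}$ is a Denjoy matrix;
\item $\nu=\lambda=p/q$, and $\Tr(\tau_{-p}\bm{B}^{q})\leq\mathbb{1}$.
\end{enumerate}
Then the regular solutions of \eqref{I-lin} are exactly the vectors $S_{\nu}\bm{u}$, where $\bm{u}\geq\bm{b}$ is regular. Under the third condition, the terms of \eqref{E-star} with $k<nq$ suffice.

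There are no regular solutions if $\nu<\lambda$, or if $\nu=p/q$ and $\Tr(\tau_{-p}\bm{B}^{q})\not\leq\mathbb{1}$.
\end{theorem}
\begin{proof}
A regular solution satisfies $\bm{B}^{k}\bm{x}\tau_{-k\nu}\leq\bm{x}$ for all $k$, and so $\bm{x}=S_{\nu}\bm{x}$ with $\bm{x}\geq\bm{b}$. Its existence implies $\nu\geq\lambda$ by Lemma~\ref{L-radius}. If $\nu=p/q$, then $\tau_{-p}\bm{B}^{q}\bm{x}\leq\bm{x}$, and the trace condition follows from Lemma~\ref{L-Carre}.

Conversely, let $\nu\geq\lambda$, and let $\bm{u}\geq\bm{b}$ be regular. By Lemma~\ref{L-radius}, the supremum $\bm{x}=S_{\nu}\bm{u}$ is finite, and so it is a monotone vector. Continuous increasing functions commute with bounded suprema, and hence $\bm{x}=\bm{B}\bm{x}\tau_{-\nu}\oplus\bm{u}$. It remains to check that $\bm{x}$ is regular.

Under the first condition, the terms of \eqref{E-star} tend to $-\infty$ uniformly on $[0,1]$, and the sum reduces to a finite one. Under the second, Theorem~\ref{T-Denjoy} applies. Under the third, put $\bm{M}=\tau_{-p}\bm{B}^{q}$. The term with index $k+qm$, where $0\leq k<q$, equals $\bm{B}^{k}\bm{M}^{m}\bm{u}\tau_{-k\nu}$. Since $\bm{M}^{m}\leq\bm{M}^{\ast}$, the terms with $m<n$ suffice.
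\end{proof}

\section{A constrained optimisation problem}

\subsection{A project scheduling problem}

A project of $n$ activities is carried out repeatedly, in batches. If activity $j$ starts at time $s$, then activity $i$ of the same batch cannot finish before $a_{ij}(s)$ and cannot start before $c_{ij}(s)$. The lags $a_{ij}(s)-s$ and $c_{ij}(s)-s$ are continuous and have a period of one day, and a later start always gives a later bound. Thus $a_{ij},c_{ij}\in\mathbb{H}$, where $\mathbb{0}$ marks an absent constraint.

A schedule assigns to a batch with nominal date $t$ the start time $x_{i}(t)$ of each activity. We require that $x_{i}\in\mathbb{H}_{+}$. In other words, the schedule repeats daily, keeps the batches in strict order, and depends continuously on the date. If $g_{i}(t)$ is the earliest allowed start, then the constraints are $\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}$, and the earliest completion times form the vector $\bm{y}=\bm{A}\bm{x}$.

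The flow time of activity $i$, measured in nominal time, is $x_{i}^{-1}(y_{i}(t))-t$. Its maximum over all activities and dates equals $\|\bm{x}^{-}\bm{A}\bm{x}\|$. This number is also the least spacing of nominal dates at which every activity finishes one batch before it starts the next.

\subsection{A general representation}

Given $\bm{A},\bm{C}\in\mathbb{H}^{n\times n}$ and $\bm{g}\in\mathbb{H}^{n}$, we seek the regular vectors $\bm{x}$ that
\begin{equation}\label{P-main}
\begin{aligned}
&\text{minimise}&&\|\bm{x}^{-}\bm{A}\bm{x}\|,\\
&\text{subject to}&&\bm{C}\bm{x}\oplus\bm{g}\leq\bm{x}.
\end{aligned}
\end{equation}
By Lemma~\ref{L-Carre}, the constraints can be satisfied only if $\Tr(\bm{C})\leq\mathbb{1}$.

\subsection{The main result}

\begin{theorem}\label{T-main}
Let $\Tr(\bm{C})\leq\mathbb{1}$ and $\theta=\lambda(\bm{C}^{\ast}\bm{A})>-\infty$. Then the infimum in \eqref{P-main} equals $\theta$, and the following statements hold.
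\begin{enumerate}
\item If $\theta$ is irrational and $\bm{A}$ and $\bm{C}$ are Denjoy matrices, then the infimum is attained. The minimisers are exactly the vectors
\begin{equation}\label{E-sol}
\bm{x}=\bigoplus_{k=0}^{\infty}(\bm{C}^{\ast}\bm{A})^{k}\bm{C}^{\ast}\bm{u}\tau_{-k\theta},\qquad\bm{u}\in\mathbb{H}_{+}^{n},\quad\bm{u}\geq\bm{g}.
\end{equation}
\item If $\theta=p/q$, then the infimum is attained if and only if
$$
\Tr\bigl(\tau_{-p}(\bm{C}^{\ast}\bm{A})^{q}\bigr)\leq\mathbb{1}.
$$
In this case, the minimisers are given by \eqref{E-sol} with $k<nq$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\bm{B}=\bm{C}^{\ast}\bm{A}$. By \eqref{E-conj}, a regular vector $\bm{x}$ is feasible with objective value at most $\nu$ if and only if $\bm{A}\bm{x}\tau_{-\nu}\oplus\bm{g}\leq\bm{x}$ and $\bm{C}\bm{x}\leq\bm{x}$. The last inequality implies $\bm{C}^{\ast}\bm{x}=\bm{x}$. Since also $\bm{A}\leq\bm{B}$, the system is equivalent to
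\begin{equation}\label{I-system}
\bm{B}\bm{x}\tau_{-\nu}\oplus\bm{g}\leq\bm{x},\qquad\bm{C}\bm{x}\leq\bm{x}.
\end{equation}

Every regular solution of \eqref{I-system} satisfies $\bm{x}=S_{\nu}\bm{x}=S_{\nu}(\bm{C}^{\ast}\bm{x})$ and $\bm{x}\geq\bm{g}$. Conversely, assume one of the three conditions of Theorem~\ref{T-ineq}, and take a regular $\bm{u}\geq\bm{g}$. Then $\bm{x}=S_{\nu}(\bm{C}^{\ast}\bm{u})$ is a regular solution of the first inequality in \eqref{I-system}. Each term of its series begins with $\bm{C}^{\ast}$, and $\bm{C}\bm{C}^{\ast}\leq\bm{C}^{\ast}$. Hence it solves the second inequality as well.

Thus \eqref{I-system} has regular solutions for all $\nu>\theta$ and none for $\nu<\theta$, so the infimum is $\theta$. The matrix $\bm{B}$ is a Denjoy matrix whenever $\bm{A}$ and $\bm{C}$ are. Both statements now follow from Theorem~\ref{T-ineq} with $\nu=\theta$.
\end{proof}

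If $\bm{g}$ is regular, the choice $\bm{u}=\bm{g}$ gives the least minimiser. By Lemma~\ref{L-radius}, a single trace decides whether $\theta$ is less than a given rational number.

\subsection{Particular cases}

Suppose first that $\bm{A}$, $\bm{C}$ and $\bm{u}$ have their entries in $\mathbb{R}_{\max,+}$. Then $\theta$ is the maximum cycle mean of $\bm{C}^{\ast}\bm{A}$, the conditions for attainment hold automatically, and \eqref{E-sol} becomes $(\tau_{-\theta}\bm{A}\oplus\bm{C})^{\ast}\bm{u}$. This is the solution of \cite{K1}.

Next, we consider the eigenproblem. A matrix $\bm{B}$ is \emph{primitive} if some power $\bm{B}^{k_{0}}$, $k_{0}\geq1$, has no zero entries. Let $\lambda$ be its spectral radius. We write $\bm{B}^{k}=\bm{B}^{k_{0}}\bm{B}^{k-2k_{0}}\bm{B}^{k_{0}}$ and apply Lemma~\ref{L-radius} to the middle factor. This gives a constant $K_{2}$ such that
\begin{equation}\label{E-dev}
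|\{\bm{B}^{k}\}_{ij}(t)-t-k\lambda|\leq K_{2}\qquad\text{for all }i,j,t\text{ and all }k\geq2k_{0}.
\end{equation}

\begin{corollary}\label{C-eigen}
Let $\bm{B}$ be a primitive Denjoy matrix with irrational spectral radius $\lambda$, and let $f\in\mathbb{H}_{+}$. The equation $\bm{B}\bm{x}=\bm{x}f$ has a regular solution if and only if $f$ is conjugate to $\tau_{\lambda}$ in $\mathbb{H}_{+}$.
\end{corollary}
\begin{proof}
Theorem~\ref{T-ineq} gives a regular $\bm{u}$ with $\bm{B}\bm{u}\leq\bm{u}\tau_{\lambda}$. The sequence $\bm{B}^{k}\bm{u}\tau_{-k\lambda}$ is nonincreasing, and it is pointwise bounded by \eqref{E-dev}. Its limit $\bm{x}$ satisfies $\bm{B}\bm{x}=\bm{x}\tau_{\lambda}$ and is regular by Theorem~\ref{T-Denjoy}. For each $h\in\mathbb{H}_{+}$, the vector $\bm{x}h$ has eigenvalue $h^{-1}\tau_{\lambda}h$.

Conversely, let $\bm{B}\bm{x}=\bm{x}f$ with $\bm{x}$ regular. Then $\rho(f)=\lambda$ by \eqref{E-dev}. The function $h(t)=\sup_{k\in\mathbb{Z}}f^{k}(t-k\lambda)$ is finite by \eqref{E-rot}, and $fh=h\tau_{\lambda}$. Thus $\bm{x}h$ is a monotone vector that satisfies \eqref{E-Bellman} with $\nu=\lambda$ and zero $\bm{v}$. It is regular, and hence $h\in\mathbb{H}_{+}$.
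\end{proof}

For $n=1$, the corollary gives Denjoy's theorem.

\subsection{Illustrative examples}

Irrational spectral radii cannot be avoided. If the graph of $\bm{B}$ has a cycle, then $\lambda(\tau_{c}\bm{B})$ is a supremum of continuous functions of $c$ by definition, and an infimum of such functions by Lemma~\ref{L-radius}. It is therefore continuous in $c$. It increases by one when $c$ does, and so takes every real value.

We shall use the following classical fact: if $f\leq\tau_{c}$ and $\rho(f)=c$ is irrational, then $f=\tau_{c}$. Indeed, the sequence $f^{k}(0)-kc$ is nonincreasing and bounded, so it converges. The orbit of $0$ then accumulates at every point modulo one, and $f(t)-t$ tends to $c$ along it.

\subsubsection{An irrational minimum from rational data}

Define $a,h\in\mathbb{H}_{+}$ on $[0,1]$ by
$$
a(t)=\min\left(\frac{1+3t}{2},\frac{3+3t}{4}\right),\qquad h(t)=2^{t}-1.
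$$
As in Boshernitzan's examples \cite{Bosh}, we have $ah=h\tau_{c}$, where $c=\log_{2}(3/2)$. With zero $\bm{g}$, consider the matrices
$$
\bm{A}=\begin{pmatrix}a&a\\ \mathbb{0}&a\end{pmatrix},\qquad
\bm{C}=\begin{pmatrix}\mathbb{0}&\mathbb{0}\\ a&\mathbb{0}\end{pmatrix},\qquad
\bm{C}^{\ast}\bm{A}=\begin{pmatrix}a&a\\ a^{2}&a^{2}\end{pmatrix}.
$$
The minimum is $\theta=\log_{2}(9/4)$, and it is attained at $\bm{x}=(h,ah)^{T}$.

\subsubsection{A minimum that no closed walk attains}

Fix an irrational $\theta$. Let $d_{1}(t)$ and $d_{2}(t)$ be the distances from $t$ to $[0,1/2]+\mathbb{Z}$ and $[1/2,1]+\mathbb{Z}$, and put
$$
f_{j}(t)=t+\theta-d_{j}(t)/2,\qquad
\bm{A}=\begin{pmatrix}f_{1}&f_{2}\\ f_{2}&f_{1}\end{pmatrix}.
$$
Since $f_{1}\oplus f_{2}=\tau_{\theta}$, the vector $(\mathbb{1},\mathbb{1})^{T}$ has eigenvalue $\tau_{\theta}$. The minimum in the unconstrained problem is thus $\theta$.

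The trace of $\bm{A}^{k}$ is the maximum of the products of $k$ factors in which $f_{2}$ occurs an even number of times. For small $t\neq0$, exactly one sequence of $k$ factors takes $t$ to $t+k\theta$. Changing the sign of $t$ changes only the factor applied first, so the number of factors $f_{2}$ is odd for one of the signs. Hence $\tr\bm{A}^{k}\neq\tau_{k\theta}$, and
$$
\rho(\tr\bm{A}^{k})<k\theta\qquad\text{for every }k\geq1.
$$
In contrast to \cite{K1}, the supremum that defines $\theta$ cannot be restricted to finitely many products, even for two activities.

\subsubsection{Problems without a minimiser}

Let $n=1$, with no constraints. For $a(t)=t+1+(\sin^{2}\pi t)/4$, we have $\theta=1$ and $\tau_{-1}a\not\leq\mathbb{1}$, so the infimum is not attained.

If $\rho(a)$ is irrational, the fact above shows that any minimiser conjugates $a$ to a translation. Denjoy's $C^{1}$ counterexamples therefore show that the smoothness assumption in Theorem~\ref{T-main} cannot be dropped.

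\section{Reduction to constant lags}

A matrix $\bm{B}$ without zero rows acts on vectors $\bm{y}\in\mathbb{R}^{n}$ of event times by $\{\bm{B}\bm{y}\}_{i}=\max_{j}b_{ij}(y_{j})$. The trajectory $\bm{B}^{k}\bm{y}$ describes a system in which each batch is processed as early as possible. We now determine its long-run behaviour.

Let $N$ be the least common multiple of $1,\ldots,n$. We write $\bm{y}+c$ for the vector with components $y_{i}+c$. The first step adapts the insertion and deletion of cycles that is familiar from the constant case.

\begin{lemma}\label{L-pump}
Let $\bm{M}\in\mathbb{H}^{n\times n}$ have no zero rows, and let $\bm{y}^{k}=\bm{M}^{k}\bm{y}$. If $k\geq n^{2}N$ and $y_{i}^{k}\geq y_{i}^{k-N}$, then $y_{i}^{k+N}\geq y_{i}^{k}$.
\end{lemma}
\begin{proof}
Take a walk of length $k$ that attains $y_{i}^{k}$, and record the successive values along it. Any $n$ consecutive arcs contain a closed subwalk. Hence there are $nN$ non-overlapping closed subwalks of lengths between $1$ and $n$.

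Suppose that each of them ends with a smaller value than it starts with. At least $N$ of them have the same length $l$. Deleting $N/l$ of these strictly increases the final value, which gives $y_{i}^{k-N}>y_{i}^{k}$, contrary to the assumption.

Thus some closed subwalk of length $l\leq n$ does not decrease the value. By monotonicity, inserting $N/l$ further copies of it does not decrease the final value.
\end{proof}

The \emph{attractor} $\mathcal{A}$ of $\bm{B}$ is the set of vectors that lie on a two-sided trajectory $\bm{z}^{k+1}=\bm{B}\bm{z}^{k}$, $k\in\mathbb{Z}$, in $\mathbb{R}^{n}$. A matrix is \emph{monomial} if each row and each column has exactly one nonzero entry.

\begin{theorem}\label{T-Floquet}
Let $\bm{B}\in\mathbb{H}^{n\times n}$ be primitive, with spectral radius $\lambda$.
\begin{enumerate}
\item If $\lambda=p/q$, then $\bm{B}^{Nqk}\bm{y}-Npk$ converges as $k\to\infty$ for every $\bm{y}\in\mathbb{R}^{n}$.
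\item Let $\lambda$ be irrational and $\bm{B}$ be a Denjoy matrix. Then there are $d\leq n$, an $n\times d$ matrix $\bm{X}$ of increasing homeomorphisms that commute with $\tau_{N}$, and a monomial matrix $\bm{P}$ of order $d$ over $\mathbb{R}_{\max,+}$ such that
$$
\bm{B}\bm{X}=\bm{X}\bm{P},\qquad\mathcal{A}=\{\bm{X}\bm{\xi}:\bm{\xi}\in\mathbb{R}^{d}\}.
$$
For every $\bm{y}\in\mathbb{R}^{n}$, there is $\bm{\xi}\in\mathbb{R}^{d}$ with $\bm{B}^{k}\bm{y}-\bm{X}\bm{P}^{k}\bm{\xi}\to0$. Moreover, there is a homeomorphism $\psi$ of $\mathcal{A}$ onto a subset of $\mathbb{R}^{d}$ that preserves $\oplus$ and satisfies $\psi(\bm{B}\bm{y})=\bm{P}\psi(\bm{y})$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first statement, apply Lemma~\ref{L-pump} to $\tau_{-p}\bm{B}^{q}$. Each component of the sequence is eventually monotone, and it is bounded by \eqref{E-dev}.

We turn to the second statement. Applying \eqref{E-dev} from a remote past, we find that every two-sided trajectory satisfies
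\begin{equation}\label{E-two}
|z_{i}^{k}-z_{j}^{l}-(k-l)\lambda|\leq2K_{2}.
\end{equation}
In particular, the differences between the components of vectors in $\mathcal{A}$ are uniformly bounded. A diagonal argument shows that $\mathcal{A}$ is closed.

\medskip
\emph{Step 1: invariant curves.} Let $\mathcal{E}$ be the set of nondecreasing maps $\bm{w}\colon\mathbb{R}\to\mathbb{R}^{n}$ such that
$$
\bm{w}(t+N)=\bm{w}(t)+N,\qquad\bm{B}^{N}\bm{w}(t)=\bm{w}(t+N\lambda).
$$
Theorem~\ref{T-Denjoy} applies to the vector $\bm{w}(Nt)/N$ and the Denjoy matrix with entries $\{\bm{B}^{N}\}_{ij}(Nt)/N$. Hence the components of every $\bm{w}\in\mathcal{E}$ are homeomorphisms. The values of $\bm{w}$ lie in $\mathcal{A}$. Furthermore, $\bm{w}$ is determined by $\bm{w}(0)$, since the points $N(k\lambda+m)$ with integers $k\geq0$ and $m$ are dense.

We show that every $\bm{z}^{0}\in\mathcal{A}$ equals $\bm{w}(0)$ for some $\bm{w}\in\mathcal{E}$. Fix a two-sided trajectory through $\bm{z}^{0}$. For any $i$, $k$ and $p/q$, consider the sequence
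$$
\zeta_{m}=z_{i}^{k+Nqm}-Npm,\qquad m\in\mathbb{Z}.
$$
Lemma~\ref{L-pump}, applied to $\tau_{-p}\bm{B}^{q}$ from a remote past, shows that $\zeta_{m}\geq\zeta_{m-1}$ implies $\zeta_{m+1}\geq\zeta_{m}$. By \eqref{E-two}, the difference $\zeta_{m}-mN(q\lambda-p)$ is bounded.

If $q\lambda>p$, the sequence increases at arbitrarily negative indices, and so it is nondecreasing everywhere. If $q\lambda<p$, it cannot be eventually nondecreasing, and so it decreases everywhere. These two facts mean that the map
$$
N(k\lambda+m)\mapsto\bm{z}^{Nk}+Nm,\qquad k,m\in\mathbb{Z},
$$
is nondecreasing on its dense domain. Its right limits define an element $\bm{w}\in\mathcal{E}$. Since $\bm{w}$ is continuous, it extends the map, and $\bm{w}(0)=\bm{z}^{0}$.

For $\bm{y}=\bm{w}(0)\in\mathcal{A}$, we can now define $\bm{y}\ast t=\bm{w}(t)$. The set $\mathcal{E}$ is closed under $\oplus$, shifts of the argument, and multiplication by $\bm{B}$. By uniqueness, $\ast$ is an action of $\mathbb{R}$ on $\mathcal{A}$ that preserves $\oplus$ and commutes with $\bm{B}$. Since $\bm{B}^{N}\bm{y}=\bm{y}\ast N\lambda$, the matrix $\bm{B}$ acts on $\mathcal{A}$ bijectively.

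\medskip
\emph{Step 2: attraction.} Let $\bm{y}\in\mathbb{R}^{n}$. By \eqref{E-dev} and a diagonal argument, there are integers $k_{l}\to\infty$ and $m_{l}$ such that $N(k_{l}\lambda-m_{l})$ has a limit $c$, and $\bm{B}^{Nk_{l}+k}\bm{y}-Nm_{l}$ has a limit $\bm{z}^{k}$ for each $k\in\mathbb{Z}$. Then $\bm{z}^{0}\in\mathcal{A}$, and we take $\bm{w}\in\mathcal{E}$ with $\bm{w}(c)=\bm{z}^{0}$.

The components of $\bm{w}$ are homeomorphisms. Hence, for any $\varepsilon>0$, the inequalities
$$
\bm{w}(Nk\lambda-\varepsilon)\leq\bm{B}^{Nk}\bm{y}\leq\bm{w}(Nk\lambda+\varepsilon)
$$
hold for some $k=k_{l}$. By monotonicity, they hold for all greater $k$. Since $\bm{w}$ and $\bm{B}$ are uniformly continuous, we obtain $\bm{B}^{k}\bm{y}-\bm{B}^{k}\bm{w}(0)\to0$.

\medskip
\emph{Step 3: extremal vectors.} Call $\bm{e}\in\mathcal{A}$ \emph{extremal} if it is not the sum of two vectors of $\mathcal{A}$ different from $\bm{e}$. As in the max-plus Minkowski theorem \cite{GK}, every $\bm{y}\in\mathcal{A}$ is a sum of $n$ extremal vectors. Indeed, for each $i$, the set $\{\bm{e}\in\mathcal{A}:\bm{e}\leq\bm{y},\ e_{i}=y_{i}\}$ is compact, and a point at which the ordinary sum of the components is least is extremal.

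Extremal vectors have the stronger property that, for $\bm{y},\bm{y}'\in\mathcal{A}$,
\begin{equation}\label{E-prime}
\bm{e}\leq\bm{y}\oplus\bm{y}'\quad\Longrightarrow\quad\bm{e}\leq\bm{y}\ \text{ or }\ \bm{e}\leq\bm{y}'.
\end{equation}
To prove it, let $\bm{u}(t)$ be the componentwise minimum of $\bm{e}\ast t$ and $\bm{y}\ast t$, and define $\bm{u}'$ from $\bm{y}'$ in the same way. Then $\bm{u}(t)\oplus\bm{u}'(t)=\bm{e}\ast t$ and $\bm{B}^{N}\bm{u}\leq\bm{u}\tau_{N\lambda}$.

The sequence $\bm{B}^{Nk}\bm{u}\tau_{-Nk\lambda}$ is nonincreasing and bounded below by a shift of the curve $\bm{e}\ast t$. It converges to some $\bm{w}\in\mathcal{E}$ with $\bm{w}(0)\leq\bm{y}$. Similarly, $\bm{u}'$ gives $\bm{w}'\in\mathcal{E}$ with $\bm{w}'(0)\leq\bm{y}'$. By linearity, $\bm{w}(0)\oplus\bm{w}'(0)=\bm{e}$, and \eqref{E-prime} follows from extremality.

\medskip
\emph{Step 4: the number of extremal curves.} The action $\ast$ preserves extremality. Let $\bm{e}_{1},\ldots,\bm{e}_{d}$ be extremal vectors in distinct orbits, and put
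$$
h_{ab}=\min\{t:\bm{e}_{a}\leq\bm{e}_{b}\ast t\},\qquad t_{a}=\frac{1}{d}\sum_{c=1}^{d}h_{ca}.
$$
We have $h_{bb}=0$ and $h_{cb}\leq h_{ca}+h_{ab}$. For $a\neq b$ and $c=b$, the last inequality is strict, since the orbits are distinct. Averaging over $c$ gives $t_{b}-t_{a}<h_{ab}$, so the vectors $\bm{e}_{a}\ast t_{a}$ are pairwise incomparable.

Among more than $n$ vectors of $\mathbb{R}^{n}$, one is always bounded above by the sum of the others. By \eqref{E-prime}, this is impossible here, and so $d\leq n$.

Now take one vector $\bm{e}_{a}$ from each extremal orbit, and let the columns of $\bm{X}$ be the curves $t\mapsto\bm{e}_{a}\ast t$. Step 3 gives $\mathcal{A}=\{\bm{X}\bm{\xi}:\bm{\xi}\in\mathbb{R}^{d}\}$, where unused columns receive sufficiently small coefficients.

The bijection $\bm{B}$ preserves $\oplus$ and commutes with $\ast$, so it permutes the extremal orbits. Thus $\bm{B}\bm{e}_{a}=\bm{e}_{\sigma(a)}\ast p_{a}$ for a permutation $\sigma$ and real numbers $p_{a}$. This means that $\bm{B}\bm{X}=\bm{X}\bm{P}$, where $\bm{P}$ has the entry $\tau_{p_{a}}$ in position $(\sigma(a),a)$. The convergence statement follows from Step 2 by writing $\bm{w}(0)=\bm{X}\bm{\xi}$.

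Finally, with $\bm{X}=(x_{ia})$, we define
$$
\psi_{a}(\bm{y})=\max\{t:\bm{e}_{a}\ast t\leq\bm{y}\}=\min_{i}x_{ia}^{-1}(y_{i}).
$$
The map $\psi$ is continuous, and $\bm{X}\psi(\bm{y})=\bm{y}$ on $\mathcal{A}$. It is therefore a homeomorphism of $\mathcal{A}$ onto its image. It preserves $\oplus$ by \eqref{E-prime}. Since $\bm{B}$ is an order automorphism of $\mathcal{A}$, we have $\psi_{\sigma(a)}(\bm{B}\bm{y})=\psi_{a}(\bm{y})+p_{a}$, as required.
\end{proof}

\section{Conclusions}

We have carried the optimisation problem of \cite{K1} over to lags that vary periodically in time and strictly preserve the order of events. The finite trace formula does not survive, but the description of all minimisers by a star does. For an irrational optimum, this description rests on a matrix form of Denjoy's theorem and uses its bounded variation condition. Under the same condition, a primitive system with irrational cycle time behaves in the long run as a constant max-plus system of no greater order, after a periodic change of variables.

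The results do not cover lags with several incommensurable periods, or calendars that produce flat pieces and jumps. Two further questions remain open: the modulus of continuity of the least minimiser, and the complexity of computing the optimum to high precision for piecewise linear lags.

\end{document}
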